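# A Short Proof of Noise Resilience for Optical Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optical Neural Networks (ONNs) compute with analog signals, so each of their layers adds noise. Kosmella, Stabile and Sanders proved that a tree of averaged copies, their Design A, nevertheless approximates any feed-forward Neural Network (NN) with Lipschitz activation functions. The approximation is uniform in the input, holds with high probability, and comes with explicit numbers of copies.

We give a short, self-contained proof of their theorem, including the explicit numbers. It consists of an elementary bound on the length of a Gaussian vector, an induction over the layers, and one use of Markov's inequality. It also yields a smaller bound on the number of copies, has no unspecified constants, and allows arbitrary covariance matrices.

Finally, changing one term in the induction shows that their Design B is correct for nonlinear NNs as well.

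## 1. Introduction

Evaluating a NN consists largely of matrix–vector products, which photonic circuits can perform at high bandwidth [2]. These circuits are analog, however, so an ONN computes a random perturbation of the intended function. One would like to know how much redundancy makes this perturbation small.

### 1.1. Noise-resistant designs for ONNs

Kosmella, Stabile and Sanders [1] model the perturbations as Additive White Gaussian Noise (AWGN) and suppress them by averaging before each activation. In their Design A, a layer is fed by independent copies of the entire preceding network. In their Design B, only individual layers are duplicated.

Their main result, [1, Theorem 1], says how many copies suffice in Design A. Its proof expands the error over the whole tree into nested sums, one for each layer. Each sum is then controlled using Hoeffding's inequality for sub-gaussian variables, a centering lemma, and a computation of the Orlicz norm of the chi distribution. The resulting probabilities are multiplied. We know of no other proof.

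Design A was inspired by the dropout trees of Manita et al. [3], which are analyzed inductively under a different noise model. Semenova and Brunner [4] quantify the variance reduction obtained by pooling noisy neurons. Caprio and Mukherjee [5] bound the deviation of a stochastic NN from its own mean, which generally differs from the noiseless output.

### 1.2. Summary of results

We prove [1, Theorem 1], restated below as Theorem 1, through the sharper Theorem 2. From the original proof we keep only the first step, a Lipschitz estimate for a single layer. We take exponential moments of that estimate immediately. The independent copies then contribute identical factors, so the tree never has to be expanded and no separate events for the layers are needed.

No concentration theorem is invoked. The one Gaussian estimate that we need, Lemma 1, is proved in a few lines. Its statement is a known special case of the Tsirelson–Ibragimov–Sudakov inequality [6, Theorem 5.5]. Our tools are also classical: Chebyshev's association argument and the Cramér–Chernoff method [6, Chapter 2]. Liu, Power and Chen [7] give a short proof of a similar estimate for sub-gaussian vectors, with $\sqrt d$ in place of the mean length. That is not enough here, because Theorem 1 contains the exact mean.

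The same induction gives a guarantee for Design B (Theorem 3), which [1] analyzes for linear activations only.

### 1.3. Outline of the paper

Section 2 sets up the model. Section 3 treats Design A, with the complete proof in Section 3.3. Section 4 treats Design B, and Section 5 concludes. The Appendix checks two points of comparison with [1] and is not used in the proofs.

## 2. Model

### 2.1. Feed-forward nonlinear ONNs

Throughout, $\|\cdot\|$ is the Euclidean norm. For $\ell=1,\dots,L$, fix weights $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$, a bias $b_\ell\in\mathbb R^{d_\ell}$, and an $a_\ell$-Lipschitz activation function $f_\ell:\mathbb R^{d_\ell}\to\mathbb R^{d_\ell}$. Write $w_\ell=\|W_\ell\|_{\mathrm{op}}$. The noiseless NN is $\Psi_L$, where

$$
\Psi_0(x)=x,\qquad \Psi_\ell(x)=f_\ell\bigl(W_\ell\Psi_{\ell-1}(x)+b_\ell\bigr).\tag{1}
$$

Choose positive integers $n_0,\dots,n_{L-1}$, and put $n_L=1$. The Design A network [1, Eq. (12)] is the random function $X_L$, where

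$$
X_0(x)=x,\qquad
X_\ell(x)=f_\ell\Bigl(\frac1{n_{\ell-1}}\sum_{j=1}^{n_{\ell-1}}\bigl(W_\ell X_{\ell-1}^j(x)+b_\ell+N_\ell^j\bigr)\Bigr).\tag{2}
$$

Here the $X^j_{\ell-1}$ are copies of $X_{\ell-1}$, the $N_\ell^j$ have distribution $\mathrm{Normal}(0,\Sigma_\ell)$, and all of these are independent. As in [1], one realization of the noise defines the function at every $x$.

Let $\sigma_\ell\ge0$ satisfy $\|\Sigma_\ell\|_{\mathrm{op}}\le\sigma_\ell^2$. We study the worst-case error

$$
\Delta_\ell=\sup_{x\in\mathbb R^{d_0}}\|X_\ell(x)-\Psi_\ell(x)\|.
$$

It is measurable, because continuity allows us to restrict the supremum to rational $x$.

### 2.2. Discussion

An ONN also suffers from activation noise and modulation noise. There are two ways to include these in (2).

The first is the convention of [1, Section 3.1]. One inserts an identity layer ($W=I$, $b=0$, $f=\mathrm{id}$) where the noise occurs, and treats the noise as the weight noise of that layer. Inserted layers count among the $L$ layers.

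The second leaves the hidden layers unchanged. If the $j$-th input of layer $\ell$ carries its own activation or modulation noise $N_{\mathrm a}^j$, and weighting adds $N_{\mathrm w}^j$, then (2) holds with

$$
N_\ell^j=W_\ell N^j_{\mathrm a}+N^j_{\mathrm w}.\tag{3}
$$

If both sources have covariance matrices of operator norm at most $\sigma^2$, we may take $\sigma_\ell^2=\sigma^2(1+w_\ell^2)$. The covariance matrix of (3) is usually not diagonal, but Theorem 2 permits this.

Either way, noise arising after the last activation is averaged in a final identity layer. Appendix A.2 shows that Theorem 1 would be false without such conventions.

## 3. Results—Design A

### 3.1. A sufficient number of copies

For $\ell=1,\dots,L$ and $d\geq 1$, define

$$
K_\ell=\sigma_\ell\prod_{i=\ell}^La_i\prod_{i=\ell+1}^Lw_i,\qquad
m_\ell=\prod_{i=\ell}^Ln_i,\qquad
\mu_d=\sqrt2\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}.
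$$

Thus $K_\ell$ is the noise level of layer $\ell$ after worst-case amplification, $m_\ell$ is the total number of copies of that layer, and $\mu_d$ is the mean length of a standard Gaussian vector in $\mathbb R^d$.

**Theorem 1 (Kosmella, Stabile and Sanders [1]).** *For all $C_L\in(0,1)$ and $D_L>0$, there are $n_0,\dots,n_{L-1}$ such that*

$$
\mathbb P[\Delta_L<D_L]>1-C_L.\tag{4}
$$

*Suppose moreover that the $\Sigma_\ell$ are diagonal with entries at most $\sigma^2$, and take $\sigma_\ell=\sigma$. Let $\kappa_\ell\in(0,1)$ and $\delta_\ell>0$ satisfy $\prod_\ell(1-\kappa_\ell)>1-C_L$ and $\sum_\ell\delta_\ell\le D_L$. Then (4) holds whenever*

$$
n_{\ell-1}\ge\frac{K_\ell^2}{\delta_\ell^2}
\Biggl(\mu_{d_\ell}+\sqrt{\frac{C^2}{c}\cdot\frac{4\cdot4^{1/d_\ell}}{2\cdot4^{1/d_\ell}-2}\cdot\frac{\ln(2/\kappa_\ell)}{m_\ell}}\Biggr)^2,
\qquad \ell=1,\dots,L,\tag{5}
$$

*where $C,c>0$ are absolute constants.*

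We prove this for all $C,c$ with $C^2/c\ge1$. That includes the constants used in [1], whatever their values (Appendix A.1). The proof goes through the following statement.

**Theorem 2.** *Let the covariance matrices $\Sigma_\ell$ be arbitrary. Let $\kappa\in(0,1)$, and let $\delta_\ell>0$ satisfy $\sum_\ell\delta_\ell\le D_L$. If*

$$
n_{\ell-1}\ge\frac{K_\ell^2}{\delta_\ell^2}
\Biggl(\mu_{d_\ell}+\sqrt{\frac{2\ln(1/\kappa)}{m_\ell}}\Biggr)^2,
\qquad \ell=1,\dots,L,\tag{6}
$$

*then $\mathbb P[\Delta_L\ge D_L]\le\kappa$.*

### 3.2. Idea behind the proof

We summarize an error $\Delta$ by two numbers $(M,V)$ such that $\ln\mathbb E e^{t\Delta}\le Mt+Vt^2/2$ for all $t\ge0$. A layer of Design A does three things to such a pair:

- Averaging $n$ independent copies of the error turns it into $(M,V/n)$.
- Multiplying the error by $\lambda\ge0$ turns it into $(\lambda M,\lambda^2V)$.
- Adding an independent error adds the pair of that error.

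It therefore suffices to find the pair for the length of one Gaussian vector, and to follow two numbers through the layers.

### 3.3. Proof of Theorems 1 and 2

#### 3.3.1. A bound for one noise vector

**Lemma 1.** *Let $Z\sim\mathrm{Normal}(0,\Sigma)$ in $\mathbb R^d$, and let $s\geq0$ satisfy $\|\Sigma\|_{\mathrm{op}}\le s^2$. Then*

$$
\ln\mathbb E e^{t\|Z\|}\le\mu_d\,st+\tfrac12s^2t^2\qquad\text{for all }t\ge0.
$$

*Proof.* Write $Z=\Sigma^{1/2}G$ with $G$ standard Gaussian, and put $R=\|G\|$. Since $\|Z\|\le sR$, it suffices to show that $\ln\mathbb Ee^{tR}\le\mu_dt+t^2/2$.

The variable $R$ has mean $\mu_d$ and density proportional to $r^{d-1}e^{-r^2/2}$ on $(0,\infty)$. Fix $t\geq 0$. The derivative

$$
h=\frac{\mathrm d}{\mathrm dt}\ln\mathbb Ee^{tR}=\frac{\mathbb E[Re^{tR}]}{\mathbb E e^{tR}}
$$

is the mean of the probability density $p(r)\propto r^{d-1}e^{-(r-t)^2/2}$ on $(0,\infty)$. The density of $R+t$ equals $gp$, where $g(r)\propto(1-t/r)^{d-1}\mathbf 1_{\{r>t\}}$ is nondecreasing. Therefore

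$$
\mu_d+t-h=\int_0^\infty(r-h)\,g(r)\,p(r)\,\mathrm dr
=\int_0^\infty(r-h)\bigl(g(r)-g(h)\bigr)p(r)\,\mathrm dr\ \ge\ 0.
$$

Integrating $h\le\mu_d+t$ with respect to $t$, starting from $0$, proves the lemma. ∎

#### 3.3.2. Induction over the layers

Fix $\ell$ and write $n=n_{\ell-1}$. Subtract (1) from (2), use the Lipschitz property and the triangle inequality, and take the supremum over $x$. This gives

$$
\Delta_\ell\le\frac{a_\ell w_\ell}{n}\sum_{j=1}^n\Delta^j_{\ell-1}
+a_\ell\Bigl\|\frac1n\sum_{j=1}^nN^j_\ell\Bigr\|,\tag{7}
$$

where $\Delta_{\ell-1}^j$ is the worst-case error of $X^j_{\ell-1}$.

The $n+1$ terms on the right are independent, and the averaged noise has distribution $\mathrm{Normal}(0,\Sigma_\ell/n)$. By Lemma 1, the functions $\Lambda_\ell(t)=\ln\mathbb Ee^{t\Delta_\ell}$ thus satisfy, for $t\ge0$,

$$
\Lambda_\ell(t)\le n\,\Lambda_{\ell-1}\Bigl(\frac{a_\ell w_\ell t}{n}\Bigr)
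+\frac{a_\ell\sigma_\ell\mu_{d_\ell}}{\sqrt n}\,t+\frac{a_\ell^2\sigma_\ell^2}{2n}\,t^2.\tag{8}
$$

Since $\Lambda_0=0$, induction yields $\Lambda_\ell(t)\le M_\ell t+V_\ell t^2/2$, where $M_0=V_0=0$ and

$$
M_\ell=a_\ell w_\ell M_{\ell-1}+\frac{a_\ell\sigma_\ell\mu_{d_\ell}}{\sqrt{n_{\ell-1}}},\qquad
V_\ell=\frac{a_\ell^2w_\ell^2}{n_{\ell-1}}V_{\ell-1}+\frac{a_\ell^2\sigma_\ell^2}{n_{\ell-1}}.
$$

With $s_\ell=K_\ell/\sqrt{n_{\ell-1}}$, these linear recursions give

$$
M_L=\sum_{\ell=1}^Ls_\ell\mu_{d_\ell},\qquad V_L=\sum_{\ell=1}^L\frac{s_\ell^2}{m_\ell}.
$$

#### 3.3.3. The probability of a deviation

*Proof of Theorem 2.* Put $u=\ln(1/\kappa)>0$. Condition (6) says that

$$
\delta_\ell-s_\ell\mu_{d_\ell}\ge s_\ell\sqrt{2u/m_\ell}.
$$

The left side is positive, also when $s_\ell=0$. Summing over $\ell$ shows that $\rho=D_L-M_L$ is positive and that $\rho\ge\sqrt{2u}\sum_\ell s_\ell/\sqrt{m_\ell}\ge\sqrt{2uV_L}$. Markov's inequality with $t=2u/\rho$ now gives

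$$
\mathbb P[\Delta_L\ge D_L]\le e^{\Lambda_L(t)-tD_L}\le e^{-t\rho+V_Lt^2/2}\le e^{-2u+u}=\kappa.\tag{9}
$$

This proves Theorem 2. ∎

*Proof of Theorem 1.* The right side of (6) involves only $n_\ell,\dots,n_L$. We can thus satisfy (6) by choosing $n_{L-1},\dots,n_0$ in this order. Taking $\kappa=C_L/2$ and $\delta_\ell=D_L/L$ proves the first claim.

For the second claim, take $\kappa=\max_\ell\kappa_\ell$. Then $1-\kappa\ge\prod_\ell(1-\kappa_\ell)>1-C_L$. Moreover, (5) implies (6), because

$$
\frac{C^2}{c}\ge1,\qquad
\frac{4\cdot4^{1/d}}{2\cdot4^{1/d}-2}=\frac2{1-4^{-1/d}}>2,\qquad
\ln\frac2{\kappa_\ell}>\ln\frac1\kappa .
$$

Theorem 2 therefore gives (4). ∎

### 3.4. Conclusion

Theorem 2 improves on Theorem 1 in three ways:

- The covariance matrices need not be diagonal.
- The failure probability need not be divided among the layers.
- The factor $(C^2/c)\cdot 2/(1-4^{-1/d_\ell})$ in (5), which is at least $d_\ell/\ln2$, is replaced by $2$.

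The term $\mu_{d_\ell}$ cannot be lowered in general. To see this, take $L=2$, all widths equal to $d$, identity weights, zero biases, and $\Sigma_1=\Sigma_2=\sigma^2I$. Let $f_1(y)=\|y\|e_1$ and $f_2=\mathrm{id}$, where $e_1$ is the first unit vector. Then $\Psi_2(0)=0$. By the law of large numbers, $X_2(0)\to(\sigma\mu_d/\sqrt{n_0})e_1$ in probability as $n_1\to\infty$. The failure probability thus tends to one if $n_0<\sigma^2\mu_d^2/D_L^2$.

## 4. Results—Design B

Design B [1, Algorithm 2] performs each weighted addition $n$ times, averages the results, and sends this single average to $n$ noisy activations. As in that algorithm, we take the combining and splitting of signals to be noiseless.

Absorb the activation and modulation noise as in (3), and count the final averaging as an identity layer. Design B is then the recursion (2) with $n_0=\dots=n_{L-1}=n$, except that the $X^j_{\ell-1}$ now all coincide.

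**Theorem 3.** *Let $\kappa\in(0,1)$ and $D_L>0$. For any NN with Lipschitz activation functions, the worst-case error of Design B satisfies $\mathbb P[\Delta_L\ge D_L]\le\kappa$ whenever*

$$
n\ge\frac1{D_L^2}\Biggl(\sum_{\ell=1}^LK_\ell\mu_{d_\ell}
+\sqrt{2\ln(1/\kappa)\sum_{\ell=1}^LK_\ell^2}\Biggr)^2.
$$

*Proof.* The first term on the right of (7) becomes $a_\ell w_\ell\Delta_{\ell-1}$, which is still independent of the noise in layer $\ell$. Hence (8) holds with first term $\Lambda_{\ell-1}(a_\ell w_\ell t)$. The induction now gives

$$
M_L=\frac1{\sqrt n}\sum_{\ell=1}^L K_\ell\mu_{d_\ell},\qquad V_L=\frac1n\sum_{\ell=1}^L K_\ell^2.
$$

By assumption, $\rho=D_L-M_L$ is positive and at least $\sqrt{2\ln(1/\kappa)V_L}$. Thus (9) applies. ∎

## 5. Discussion & Conclusion

The guarantee for Design A follows from the single-layer inequality (8). Gaussianity enters only through the bound on the averaged noise, so the induction applies to any noise with a comparable exponential moment bound.

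The proof also shows how the two designs differ. With the same number of inputs per layer, they have the same bound $M_L$ on the mean error. The independent subtrees of Design A improve only $V_L$, by dividing the contribution of layer $\ell$ by $m_\ell$. Both guarantees use worst-case Lipschitz constants, so a particular trained NN may need far fewer copies.

## Appendix A

### A.1. The constants in Theorem 1

Let $\|Y\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{Y^2/t^2}\le2\}$. In [1], $C$ and $c$ are the constants of [8, Lemma 2.6.8 and Theorem 2.6.2]. These results state that

$$
\|Y-\mathbb EY\|_{\psi_2}\le C\|Y\|_{\psi_2},\qquad
\mathbb P\Bigl[\Bigl|\sum_iY_i\Bigr|\ge t\Bigr]\le2\exp\Bigl(-\frac{ct^2}{\sum_i\|Y_i\|_{\psi_2}^2}\Bigr)
$$

for sub-gaussian $Y$, independent centered sub-gaussian $Y_i$, and $t\geq0$.

Apply both to a single uniformly random sign, for which $\|Y\|_{\psi_2}^2=1/\ln2$. The first inequality gives $C\ge1$. The second, at $t=1$, gives $1\le2^{1-c}$, so $c\le1$. Hence $C^2/c\ge1$.

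### A.2. The conventions of Section 2.2

Take $L=d_0=d_1=1$, $f_1=\mathrm{id}$ and $\sigma>0$.

Suppose that independent $\mathrm{Normal}(0,\sigma^2)$ noise is added to the output and is not averaged. The error at any fixed input then has a density bounded by $1/(\sigma\sqrt{2\pi})$. The probability in (4) is thus at most $2D_L/(\sigma\sqrt{2\pi})$, whatever $n_0$ is.

Suppose instead that modulation noise of variance $\sigma^2$ is present, but is neither counted as a layer nor included in $\sigma_1$. The error is then Gaussian with variance at least $w_1^2\sigma^2/n_0$. Since (5) does not involve $w_1$, the conclusion (4) fails for large $w_1$.

Both noise sources must therefore be accounted for in the recursion (2), as they are in Section 2.2.
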